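\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\lex}{\ell^{\mathrm{ex}}}
\allowdisplaybreaks

\begin{document}

\title[SGD with sampling noise: Traps without local minima]{Stochastic gradient descent with sampling noise\\ {\small Traps without local minima in overparametrized networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

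\begin{abstract}
If gradient noise is unbounded in all directions and vanishes only at zero loss, stochastic gradient descent (SGD) leaves every compact set on which the loss is positive. This mechanism has been proposed to explain why SGD finds global minimizers in overparametrized learning. We show that it fails, for generic data, for the noise that comes from sampling a training set.

We train both layers of a softplus network of any width on labels which come from a narrow teacher with positive output weights and carry a fixed error of small size $\eps$. For almost all inputs and almost every direction of the error, SGD with batch size one and constant learning rate has a compact trap with non-empty interior, which no order of the samples can leave. In the trap, the training loss stays positive and the test error becomes and remains $O(\eps)$, even if the network is wide enough to interpolate. For wide networks, sufficiently many samples and at least half of all directions, the trap contains no local minimum, and gradient descent leaves it from almost every initial condition. For random reshuffling, the results extend to tanh and logistic networks and to output weights of either sign.
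\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The noise in stochastic gradient descent is commonly credited with helping the algorithm out of bad regions of the energy landscape. Wojtowytsch \cite{W} made this precise for noise whose variance is proportional to the objective function. Under conditions on the landscape, he proved that SGD with constant learning rate converges to a global minimizer almost surely. The key assumption is that the noise is unbounded in every direction, so that the iterates can always jump to a point of very small loss.

The noise produced by sampling from $n$ data points is bounded and has rank at most $n$. Its effect on global convergence is the first open problem listed in \cite[Section 5]{W}. The question also matters for statistics. As observed at the end of \cite[Section 3]{W}, global convergence would force an overparametrized network to fit all errors in its labels, so that training would have to be stopped early.

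We show that real sampling noise can have the opposite effect. Consider a two-layer teacher network, labels with a fixed error $\eps\xi$, and a wide student which starts near the network obtained by splitting each teacher neuron into $m$ equal parts. Under generic conditions and for small $\eps$, the following holds.

\begin{enumerate}
\item SGD never leaves a small ball around this network, whatever the order of the samples. The training loss in the ball is bounded away from zero.
\item The distance to the teacher function falls to $O(\eps)$ and stays there for all time. No early stopping is needed.
\item If the network is wide, there are enough samples, and $\xi$ lies outside an explicit convex cone, all critical points in the ball are strict saddles. Gradient descent leaves the ball from almost every initial condition.
\end{enumerate}

In the last case the trap is created by the noise. Precise statements are given in Theorem \ref{theorem saddles}, Theorem \ref{theorem trap} and Corollary \ref{corollary softplus}.

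The mechanism is as follows. While the $m$ copies of a teacher neuron have comparable output weights, a small loss keeps their input weights within $O(\sqrt\eps)$ of each other. Such a cluster acts like a second order Taylor polynomial and cannot fit the label errors. To escape, the output weights must first become unbalanced. In a step of size $u$, their variance is subject to two effects.
\begin{itemize}
\item The gradient flow of the sample changes it by $O(|u|\eps^{3/2})$, after a correction which does not accumulate.
\item The difference between a discrete step and the flow multiplies it by $1-cu^2$.
\end{itemize}
If the steps have size $|u|\approx\eps$, the second effect prevails. They do if every sample is used once per epoch. Under sampling with replacement, however, SGD sooner or later spends an arbitrarily long time on a subset of the data which it can almost fit, and then its steps are tiny. The main technical work is to show that tiny steps cannot account for almost all of the distance travelled (Lemma \ref{lemma length}).

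In Section \ref{section landscape}, we describe the model and its energy landscape. The trap is constructed in Section \ref{section sgd}. The genericity of our assumptions and the estimate for arbitrary sample orders are proved in the appendices.

\subsection{Context}

Local convergence under noise of the type considered in \cite{W} has been developed further in \cite{AL,KK}. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} estimate the time which SGD needs to reach a global minimizer. They assume a positive definite noise covariance and finite transition costs between all critical components.

It is known that bounded noise can confine SGD. The closest result is due to Shirokoff and Zaleski \cite{SZ}, who determine the absorbing sets when the sample losses are sums of functions of one variable. In their setting, every absorbing set contains a local minimizer. Our results show that this is false for neural networks.

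Ziyin, Li, Simon and Ueda \cite{ZLSU} give examples in which SGD converges to a local maximum. Chen, Kunin, Yamamura and Ganguli \cite{CKYG} show in a diffusion model that noise can attract the iterates to subspaces on which neurons vanish or coincide, and they relate this to generalization in linear networks. The idea that noise favors small subnetworks is theirs. Our statement concerns the discrete algorithm, an open set of initial conditions and every realization of the noise.

The term of order $u^2$ which we exploit is the implicit regularization of \cite{BD,SDBD}. The observation that discrete steps break the conservation laws of gradient flow appears in \cite{KSGYT}, and the quantity $F$ below is modeled on the balancing law for homogeneous networks \cite{DHL}. The induced drift along a manifold of minimizers has been analyzed for noise which persists at zero loss, such as label noise drawn afresh in each step \cite{BGVV,DML,LWA}. Here the labels are fixed and the time horizon is infinite. Critical points obtained by splitting neurons were studied by Fukumizu and Amari \cite{FA}.

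For linear models, SGD is the Kaczmarz method. Its iterates are bounded for every order of the equations \cite{ADW,M}, and they travel a finite distance if the system is consistent \cite{GT}. Lemma \ref{lemma pieces} adapts the induction on the number of equations used in this literature. These results do not suffice for us, because the Jacobian of our problem has singular values both of order $1$ and of order $\sqrt\eps$.

\subsection{Notation and conventions}

We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may depend on the teacher, the inputs, the direction $\xi$, the width and the learning rate. They do not depend on the radius $\delta$, the noise level $\eps$, the initial condition or the order of the samples. Throughout, $\delta$ is sufficiently small and $0<\eps\le\delta^2$.

\section{The energy landscape near a split teacher}\label{section landscape}

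\subsection{The model}

Let $D=d+1$ and $x_1,\dots,x_n\in\R^d\times\{1\}\subset\R^D$, so that the last entry of a weight vector is a bias. For a smooth activation $\sigma$, set $\phi_i(w)=\sigma(w\cdot x_i)$. The teacher and the labels are
\[
f(x)=\sum_{l=1}^k a_l^*\,\sigma(w_l^*\cdot x),\qquad y_i=f(x_i)+\eps\xi_i .
\]
The student has $km$ neurons, which we label as $k$ groups of size $m$. Writing $\av{\cdot}_l$ for the average over group $l$, we set
\[
h(\theta,x)=\sum_{l=1}^k\av{a\,\sigma(w\cdot x)}_l=\frac1m\sum_{l,j}a_{lj}\,\sigma(w_{lj}\cdot x),\qquad |\theta|^2=\sum_{l=1}^k\av{a^2+|w|^2}_l .
\]
Let $h_i=h(\cdot,x_i)$, $r_i=h_i-y_i$ and $L=\frac1{2n}|r|^2$. With respect to the norm above,
\[
\nabla h_i=\big(\phi_i(w_{lj}),\ a_{lj}\nabla\phi_i(w_{lj})\big)_{l,j}.
\]
Given a sequence of indices $i_t$, SGD is the iteration
\begin{equation}\label{eq sgd}
\theta_{t+1}=\theta_t+u_t\nabla h_{i_t}(\theta_t),\qquad u_t=-\eta\,r_{i_t}(\theta_t).
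\end{equation}
The factor $1/m$ is only a convenience, see Remark \ref{remark parametrization}. If the inputs are distinct, $\sigma$ is not a polynomial and $km\ge n$, then $\min L=0$ by \cite[Theorem 5.1]{P}.

The \emph{split teacher} $\theta^*$ is given by $(a_{lj},w_{lj})=(a_l^*,w_l^*)$. We denote by $B_\delta$ the closed ball of radius $\delta$ around it, and by $K$ the Gram matrix of the vectors $\nabla h_i(\theta^*)$. Note that $K$ does not depend on $m$.

\subsection{Non-degeneracy conditions}

Let $c_{li}$, $g_{li}$ and $H_{li}$ be the value, gradient and Hessian of $\phi_i$ at $w_l^*$. For $\lambda\in\R^n$, we write $H_{l\lambda}=\sum_i\lambda_iH_{li}$ and $h_\lambda=\sum_i\lambda_ih_i$. The \emph{features of order $\nu$} are the $N_\nu=k\binom{D+\nu}{\nu}$ vectors
\[
\big(\partial^\beta\phi_i(w_l^*)\big)_{i=1}^n\in\R^n,\qquad 1\le l\le k,\quad |\beta|\le\nu .
\]
Our basic assumptions are the following.
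\begin{enumerate}[label=(H\arabic*)]
\item $a_l^*\ne0$ and $g_{li}\neq0$ for all $l,i$.
\item The features of order $2$ and the vector $\xi$ are linearly independent.
\end{enumerate}

Two more conditions are needed for arbitrary sample orders. Set $p=N_1$. For $\mathbf w=(w_1,\dots,w_k)$, let $J(\mathbf w)$ be the $n\times p$ matrix with rows $(\phi_i(w_l),\nabla\phi_i(w_l))_l$, and set $J=J(\mathbf w^*)$. Then $\ran K=\ran J$. A \emph{circuit} is a set $\Gamma$ of $p+1$ indices. If any $p$ rows of $J$ are independent, there is a unit vector $\lambda_\Gamma(\mathbf w)$ with support $\Gamma$ and $\lambda_\Gamma(\mathbf w)^TJ(\mathbf w)=0$ which depends smoothly on $\mathbf w$ near $\mathbf w^*$. For a family $E=(E_{lj})$ of $km$ vectors in $\R^D$, define $Q(E)\in\R^n$ by
\[
Q_i(E)=\frac12\sum_l a_l^*\av{E\cdot H_{li}E}_l .
\]
\begin{enumerate}[label=(H\arabic*)]\setcounter{enumi}{2}
\item Any $p$ rows of $J$ are linearly independent. For every family of circuits, the rank of the vectors $\lambda_\Gamma(\mathbf w)$ is constant near $\mathbf w^*$.
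\item Let $\Lambda$ be spanned by some of the $\lambda_\Gamma(\mathbf w^*)$. If $\tau\ge0$, $(E,\tau)\neq0$ and $Q(E)-\tau\xi\perp\Lambda$, then $\nabla(\lambda\cdot Q)(E)\ne0$ for all $\lambda\in\Lambda\setminus\{0\}$.
\end{enumerate}

\begin{lemma}\label{lemma generic}
Let $n>N_2$. Assume that all $a_l^*$ are non-zero and that the $w_l^*$, with their bias entries removed, are linearly independent over $\Q$. For Lebesgue-almost all $x_1,\dots,x_n$ and $\xi$, the following holds.
\begin{enumerate}
\item If $\sigma$ is $\tanh$, the logistic function or the softplus function $\log(1+e^z)$, then \textup{(H1)} and \textup{(H2)} hold. If $n\ge N_3$, the features of order $3$ are linearly independent.
\item If $\sigma$ is the softplus function and all $a_l^*$ are positive, then \textup{(H3)} and \textup{(H4)} hold for every $m$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{appendix generic}. From now on, we assume (H1) and (H2).

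\subsection{Two Lyapunov functions}

In each group, we omit the index $l$ and define
\[
q=w-w^*,\qquad \alpha=a-\av a,\qquad S=\av{a^2},\qquad v_0=\av a-a^*,\qquad v_1=\av{aq}.
\]
The pairs $(v_0,v_1)$ of all groups form a vector $v\in\R^p$. By Taylor's formula,
\begin{equation}\label{eq residual}
r_i=(Jv)_i+\frac12\sum_l\av{a\,q\cdot H_{li}q}_l-\eps\xi_i+O(|q|^3).
\end{equation}
In $B_\delta$, the output weights within a group have the same sign, so $|\tr\av{a\,q\otimes q}|\asymp\av{|q|^2}$. Hence (H2) implies that
\begin{equation}\label{eq coercive}
|r|\asymp|v|+|q|^2+\eps\qquad\text{in }B_\delta .
\end{equation}
In particular, $L\gtrsim\eps^2$ in $B_\delta$. We introduce
\[
V=\sum_{\text{groups}}\Big(v_0^2+\frac{|v_1|^2}{2S}+\frac12\av{|q|^2}\Big)\asymp|v|^2+|q|^2
\]
and, for each group, a corrected variance of the output weights,
\[
F=\av{\alpha^2}-\frac12\av{|q|^2}+\frac{\av a}2\Big\langle\frac{|q|^2}a\Big\rangle+\frac12|\av q|^2-\frac{|v_1|^2}{2S}-v_0R,\qquad R=\frac12\Big\langle\frac{\alpha|q|^2}{a^2}\Big\rangle .
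\]
All terms but the first are quadratic in $q$. Thus $F=\av{\alpha^2}+O(|q|^2)$ and $DF=D\av{\alpha^2}+O(|q|)$.

\begin{lemma}\label{lemma lyapunov}
In $B_\delta$, we have
\begin{equation}\label{eq derivatives}
DV[\nabla h_i]=2(r_i+\eps\xi_i)+O(|r|^{3/2}),\qquad DF[\nabla h_i]=O(|r|^{3/2}).
\end{equation}
A step $\theta\mapsto\theta+u\nabla h_i$ with $u=-\eta r_i$ causes the increments
\begin{align}
\Delta V&=-\Big(\frac2\eta-|\nabla h_i|^2\Big)u^2+2u\eps\xi_i+O(|u||r|^{3/2}),\label{eq V}\\
\Delta F&=-u^2|g_{li}|^2F+O(|u||r|^{3/2}).\label{eq F}
\end{align}
\end{lemma}

\begin{proof}
{\bf Derivatives.} Fix a group and write $c,g,H$ for $c_{li},g_{li},H_{li}$. The flow of $\nabla h_i$ is
\[
\dot a=c+g\cdot q+\tfrac12q\cdot Hq+O(|q|^3),\qquad \dot q=a(g+Hq)+O(|q|^2).
\]
In particular $\dot v_0=c+O(|q|)$ and $\dot v_1=Sg+O(|q|)$. By \eqref{eq coercive}, the following identities hold up to errors $O(|r|^{3/2})$:
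\begin{align*}
\tfrac d{dt}\av{\alpha^2}&=2g\cdot v_1-2\av a\,g\cdot\av q+\av{\alpha\,q\cdot Hq},
&\tfrac d{dt}v_0^2&=2cv_0,\\
\tfrac d{dt}\tfrac12\av{|q|^2}&=g\cdot v_1+\av{a\,q\cdot Hq},
&\tfrac d{dt}\tfrac{|v_1|^2}{2S}&=g\cdot v_1,\\
\tfrac d{dt}\tfrac{\av a}2\big\langle\tfrac{|q|^2}a\big\rangle&=\av a\,g\cdot\av q+\av a\av{q\cdot Hq}+cR,
&\tfrac d{dt}(v_0R)&=cR,\\
\tfrac d{dt}\tfrac12|\av q|^2&=\av a\,g\cdot\av q .
\end{align*}
In $\dot F$, all terms cancel. The formula for $\dot V$ follows by comparison with \eqref{eq residual}.

{\bf Increments.} Let $\theta(u)$ be the flow at time $u$. Since $|u|\lesssim|r|$, the residual remains $O(|r|)$ along the way. Integrating \eqref{eq derivatives}, we find that up to $O(|u||r|^{3/2})$, the flow preserves $F$ and changes $V$ by $2u(r_i+\eps\xi_i)+u^2|\nabla h_i|^2$. The discrete step ends at
\[
\theta+u\nabla h_i=\theta(u)-\frac{u^2}2\ddot\theta(0)+O(|u|^3).
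\]
As $DV=O(|r|^{1/2})$, this proves \eqref{eq V}. Moreover $\ddot a=a|g|^2+O(|q|)$, so
\[
DF[\ddot\theta(0)]=2|g|^2\av{\alpha a}+O(|q|)=2|g|^2F+O(|q|),
\]
which proves \eqref{eq F}.
\end{proof}

\subsection{Absence of local minima}

To leading order, the label errors which can be fitted in $B_\delta$ lie in the closed convex cone
\[
\mathcal T=\ran J+\Big\{\Big(\sum_l a_l^*\tr(H_{li}M_l)\Big)_{i=1}^n : M_1,\dots,M_k\text{ positive semi-definite}\Big\}.
\]
By (H2), the matrices $M_l$ are determined by the element of $\mathcal T$. Let $M_l(\xi)$ be those of the point of $\mathcal T$ closest to $\xi$, and set
\[
\mathcal K=\{\xi: M_l(\xi)=0\text{ for all }l\}.
\]
This is the sum of $\ran J$ and the polar cone of $\mathcal T$. It is a convex cone contained in a half-space, so its standard Gaussian measure is at most $1/2$.

\begin{theorem}\label{theorem saddles}
Assume that $m>n$ and that the features of order $3$ are linearly independent. For almost every $\xi\notin\mathcal K$, all small $\delta$ and all sufficiently small $\eps>0$, the Hessian of $L$ has a negative eigenvalue at every critical point in $B_\delta$.
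\end{theorem}

\begin{proof}
Suppose that along a sequence $\eps\to0$, there are critical points in $B_\delta$ with $D^2L\ge0$.

{\bf Step 1.} By \eqref{eq derivatives}, the identity $DV[\nabla L]=0$ gives $|r|^2\lesssim\eps|r|+|r|^{5/2}$, so $|r|\lesssim\eps$. By \eqref{eq coercive} and \eqref{eq residual}, we may assume that
\[
a\to a^\infty,\qquad q/\sqrt\eps\to E,\qquad r/\eps\to\zeta-\xi .
\]
Here $\av{a^\infty E}_l=0$, and $\zeta\in\mathcal T$ has the matrices $M_l=\av{a^\infty E\otimes E}_l/(2a_l^*)$. The functions $\psi_\eps=\eps^{-1}\sum_ir_i\phi_i$ converge smoothly on compact sets to $\psi=\sum_i(\zeta_i-\xi_i)\phi_i$. Criticality means that $\psi_\eps$ and $\nabla\psi_\eps$ vanish at every $w_{lj}$.

Each group contains a neuron with $a_{lj}D^2\psi_\eps(w_{lj})\ge0$. Otherwise, choose a negative direction for each of its $m$ neurons. As $m>n$, some non-trivial combination of these variations of the $w_{lj}$ lies in the kernel of every $Dh_i$, and $D^2L$ is negative on it. Relabeling, we may assume that this neuron is $j=1$.

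{\bf Step 2.} In the limit, $\psi$ and $\nabla\psi$ vanish at $w_l^*$, we have $a_l^*D^2\psi(w_l^*)\ge0$, and $D^2\psi(w_l^*)$ annihilates the differences $E_{lj}-E_{l1}$. These differences span $\ran M_l$, because $\av{a^\infty E}_l=0$. Hence $\zeta-\xi$ is orthogonal to $\zeta$ and has non-negative inner product with all of $\mathcal T$. So $\zeta$ is the closest point to $\xi$, and $M_l=M_l(\xi)$.

{\bf Step 3.} Fix $l$ with $M_l\ne0$. Set $e_j=(w_{lj}-w_{l1})/\sqrt\eps$, $P=D^2\psi_\eps(w_{l1})/\sqrt\eps$ and $T=D^3\psi(w_l^*)$. Expanding $\nabla\psi_\eps(w_{lj})=0$ and $\psi_\eps(w_{lj})=0$ around $w_{l1}$ yields
\[
Pe_j+\tfrac12T(e_j,e_j,\cdot)\to0,\qquad \tfrac12e_j\cdot Pe_j+\tfrac16T(e_j,e_j,e_j)\to0 .
\]
Together, these imply $e_j\cdot Pe_j\to0$. Since $P$ is semi-definite, $e_{j'}\cdot Pe_j\to0$ and therefore $T(e_j,e_j,e_{j'})\to0$ for all $j,j'$. Thus the cubic form $T$, restricted to $\ran M_l$, has a non-zero critical point.

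Cubic forms on $\R^\rho$ with this property are a null set, since a given critical direction imposes $\rho$ independent linear conditions and directions depend on $\rho-1$ parameters. Decompose $\xi=\xi'+\xi''$, where $\xi'$ lies in the span of the features of order $2$ and $\xi''$ is orthogonal to it. Then $\zeta$ and $M_l$ depend only on $\xi'$. For fixed $\xi'$, the map $\xi''\mapsto T$ is affine, and it is onto by the independence of the features of order $3$. By Fubini's theorem, $\xi$ lies in a null set.
\end{proof}

\section{Stochastic gradient descent with sampling noise}\label{section sgd}

\subsection{The trap}

\begin{theorem}\label{theorem trap}
Let $m\ge1$ and $0<\eta<2/\max_iK_{ii}$. Assume \textup{(H1)}, \textup{(H2)} and one of the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The sequence $(i_t)$ is a concatenation of permutations of $\{1,\dots,n\}$.
\item The sequence $(i_t)$ is arbitrary, and \textup{(H3)} and \textup{(H4)} hold.
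\end{enumerate}
For every small $\delta>0$, there are $\delta',\eps_0>0$, independent of the sequence, such that the following holds for $0<\eps<\eps_0$ and $\theta_0\in B_{\delta'}$.
\begin{enumerate}
\item For all $t$, we have $\theta_t\in B_\delta$ and $L(\theta_t)\gtrsim\eps^2$.
\item If every index occurs infinitely often, then for every compact set $\mathcal X$ of inputs
\[
\limsup_{t\to\infty}\,\sup_{x\in\mathcal X}|h(\theta_t,x)-f(x)|\le C_{\mathcal X}\,\eps ,
\]
and in each group $\limsup_{t\to\infty}\av{\alpha^2}\lesssim\sqrt\eps$.
\end{enumerate}
\end{theorem}

The closure of the set of points which can be reached from $B_{\delta'}$ in case (b) is a \emph{trap}: it is compact, has non-empty interior, contains no point of zero loss, and is mapped into itself by every possible step. The condition on $\eta$ is the linear stability condition for the repeated use of a single sample at $\theta^*$.

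\begin{corollary}\label{corollary softplus}
Let $\sigma$ be the softplus function. Let the teacher have positive output weights, and input weights which are linearly independent over $\Q$ after removing the biases. Let $m>n\ge N_3$ and $0<\eta<1/\max_iK_{ii}$. For almost all inputs and almost every $\xi$, there are $0<\delta'<\delta$ such that the following holds for all sufficiently small $\eps>0$.
\begin{enumerate}
\item We have $\min L=0$. Nevertheless, SGD with independent uniformly distributed indices, started anywhere in $B_{\delta'}$, stays in $B_\delta$ and satisfies $\inf_tL(\theta_t)>0$. Almost surely, its error on any compact set of inputs is eventually $O(\eps)$.
\item If $\xi\notin\mathcal K$, then $L$ has no local minimum in $B_\delta$. Gradient descent with the same learning rate leaves $B_\delta$ from almost every initial condition.
\end{enumerate}
\end{corollary}

\begin{proof}
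All claims but the last follow from Lemma \ref{lemma generic} and Theorems \ref{theorem saddles} and \ref{theorem trap}. For small $\delta$, we have $\eta\|D^2L\|<1$ near $B_\delta$. Under this condition, a gradient descent trajectory of an analytic function which stays in $B_\delta$ converges to a critical point \cite{AMA}. Also, the gradient descent map is a local diffeomorphism near $B_\delta$. By the center-stable manifold argument of \cite{LPPSJR}, the initial conditions whose trajectories stay in $B_\delta$ and converge to a critical point with a negative Hessian eigenvalue form a null set.
\end{proof}

\begin{remark}
With the uniformly unbounded noise of \cite{W}, every step from $B_\delta$ leaves $B_\delta$ with probability bounded below, since $L\gtrsim\eps^2$ there. In the second case of the corollary, both gradient descent and this noise model therefore escape, while SGD itself does not.
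\end{remark}

\begin{remark}\label{remark parametrization}
Theorem \ref{theorem trap} uses only that the neurons are smooth functions of $w$, and (H1)--(H4) are unaffected by a rescaling of $w$. For the standard parametrization $\sum_jb_j\phi_i(w_j)$, the substitution $a=mb$, $\tilde w=mw$ turns Euclidean SGD with learning rate $\eta$ into \eqref{eq sgd} with the functions $\phi_i(\cdot/m)$ and learning rate $m\eta$. The theorem therefore applies to it as well.

The assumptions on $\xi$ enter only through \eqref{eq coercive} and Lemma \ref{lemma regular}. Both hold uniformly in a neighbourhood of $\xi$, with the same proofs. Thus traps exist for an open set of labels.
\end{remark}

\subsection{Construction of the trap}

The \emph{length} of a run of consecutive steps is $\ell=\sum_t|u_t|$. We measure the slow and the fast part of the error by
\[
s^2=V+\eps,\qquad X=(r\cdot K^+r)^{1/2},
\]
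where $K^+$ is the pseudo-inverse. By \eqref{eq residual}, the component of $r$ orthogonal to $\ran K$ is $O(s^2)$. Together with \eqref{eq coercive} and \eqref{eq V}, this gives
\begin{equation}\label{eq scales}
|r|\asymp X+s^2,\qquad |\Delta(s^2)|\lesssim|r||u| .
\end{equation}
All estimates below concern steps which start in $B_\delta$. Such a step ends in $B_{C\delta}$, where the same estimates are available, and it satisfies
\begin{equation}\label{eq kaczmarz}
\Delta r=u\big(Ke_i+O(\delta)\big),\qquad 2ur_i+u^2K_{ii}\le-cu^2 .
\end{equation}

\begin{proposition}\label{proposition pieces}
In the setting of Theorem \ref{theorem trap}, the steps can be divided into consecutive finite \emph{pieces}, possibly followed by one infinite incomplete piece, with the following properties.
\begin{enumerate}
\item Every initial part of a piece has length $\lesssim|r|$, where $r$ is the residual at its start. Over a complete piece, $X$ changes to a value $X'\le(1-c)X+Cs^2$.
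\item For every $C_1$ there are $\ell_0\in(0,1]$ and $c_*>0$ such that the following holds for small $\delta$. If a run of complete pieces has length in $[\ell_0,2\ell_0]$ and $|r|\le C_1s^2$ along it, then
\begin{equation}\label{eq dissipation}
\sum_tu_t^2\ge c_*s^2,
\end{equation}
where $s$ is evaluated at the start of the run.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof in case \textup{(a)}]
The pieces are the epochs. An epoch has $n$ steps, so $\ell\lesssim|r|$ and $\ell^2\le n\sum u_t^2$. Every residual is sampled and changes by $O(\ell)$, so also $|r|\lesssim\ell$. By \eqref{eq kaczmarz}, each step satisfies
\[
\Delta(X^2)\le-cu^2+C|u|(s^2+\delta|r|).
\]
Summing over the epoch and using $X\lesssim\ell$ proves the first claim. The second follows from $\sum u_t^2\gtrsim\ell^2\gtrsim s^2\ell$ for each epoch, since $s$ varies by a bounded factor along the run by \eqref{eq scales}.
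\end{proof}

Case (b) is proved in Appendix \ref{appendix order}.

\begin{proof}[Proof of Theorem \ref{theorem trap}]
We consider the trajectory up to and including its first exit from $B_\delta$, if there is one.

{\bf Fast variables.} Set $C_0=2C/c$ with the constants of Proposition \ref{proposition pieces}(1). As long as $X>C_0s^2$ at the start of a piece, $X$ decreases by the factor $1-c/2$ and the piece has length $\lesssim X$. This initial stage has total length $\lesssim\delta'+\eps$. It contains finitely many pieces, as $s^2\ge\eps$.

If $X\le C_0s^2$ at the start of a piece, then $X'\le(1-c/2)C_0s^2$, while $s^2$ changes by $O(s^4)$ due to \eqref{eq scales}. So $X\le C_0s^2$ at the start of the next piece. After the initial stage, we therefore have $|r|\le C_1s^2$ at all times, for a fixed constant $C_1$.

{\bf Input weights.} Group the subsequent complete pieces into \emph{windows} of length in $[\ell_0,2\ell_0]$. This may leave a final remainder of length at most $2\ell_0$. Let $s_\nu$ be the value of $s$ at the start of the $\nu$-th window. By \eqref{eq scales}, $s$ varies by a bounded factor in each window and in the remainder. From \eqref{eq V} and \eqref{eq dissipation}, we obtain
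\[
s_{\nu+1}^2\le s_\nu^2-cs_\nu^2+C(\eps+s_\nu^3)\le(1-c/2)s_\nu^2+C\eps
\]
if $\delta$ is small. Hence $s\lesssim\delta'+\sqrt\eps$ at all times. If there are infinitely many windows, then $\limsup s^2\lesssim\eps$.

{\bf Output weights.} Fix a group, and let $F_\nu$ be the positive part of $F$ at the start of the $\nu$-th window. By \eqref{eq F}, (H1) and \eqref{eq dissipation},
\begin{equation}\label{eq F recursion}
F_{\nu+1}\le(1-cs_\nu^2)F_\nu+Cs_\nu^3 .
\end{equation}
In particular, $F_{\nu+1}\le\max\{F_\nu,Cs_\nu/c\}$. Within a window or the remainder, the positive part of $F$ increases by at most $O(s^3)$. Consequently
\[
|\theta_t-\theta^*|^2=\sum_{\text{groups}}\big(v_0^2+\av{\alpha^2}+\av{|q|^2}\big)\lesssim\delta'+\sqrt\eps
\]
at all times under consideration. If $\delta'$ and $\eps_0$ are small, there is no exit. The lower bound for $L$ is \eqref{eq coercive}.

{\bf Long time behavior.} Assume that every index occurs infinitely often. If the total length were finite, $\theta_t$ would converge to a point of $B_\delta$ at which all residuals vanish, contradicting \eqref{eq coercive}. Hence there are infinitely many windows, and $\limsup(|v|+|q|^2)\lesssim\limsup s^2\lesssim\eps$. Taylor's formula gives $|h(\theta,x)-f(x)|\le C_{\mathcal X}(|v|+|q|^2)$ on $\mathcal X$. Finally, \eqref{eq F recursion} and $s_\nu^2\ge\eps$ imply $\limsup F_\nu\lesssim\sqrt\eps$.
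\end{proof}

\section{Conclusion}

Sampling noise does not guarantee global convergence in overparametrized networks. It can hold SGD forever in a region which gradient descent leaves. In our setting, this protects the student from fitting the errors in its labels. Noise models which are unbounded in all directions cannot reproduce this behavior over an infinite time horizon.

Several questions remain open.
\begin{enumerate}
\item Our result is local. We do not know how likely SGD is to enter the trap from a standard random initialization.
\item The threshold $\eps_0$ is not explicit, and it depends on the width and the learning rate. We make no claim for $m\to\infty$ or $\eta\to0$ at fixed labels.
\item We have verified (H3) and (H4) only for softplus teachers with positive output weights. For the other networks in Lemma \ref{lemma generic}, the unconditional result concerns reshuffling.
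\item We use batch size one. By Corollary \ref{corollary softplus}, the conclusion can fail for full batches. The largest batch size for which the trap persists is unknown, as is the situation for deeper networks.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lemma generic}: Genericity}\label{appendix generic}

{\bf Algebraic independence.} Write $z_l=w_l^*\cdot x$. The $d$ free coordinates of $x$, the exponentials $e^{z_l}$ and the logarithms $\log(1+e^{z_l})$ are algebraically independent functions. To see this, continue a polynomial relation to complex $x$. The hyperplanes $\{z_l=(2j+1)\pi\mathrm i\}$ belonging to different $l$ are distinct, since coincidence would make the weights rationally dependent. A small loop around one of them thus adds $2\pi\mathrm i$ to the $l$-th logarithm and fixes all other functions. So the relation holds for a lattice of values of the logarithms, and its coefficients with respect to the logarithms vanish. These are polynomials in $x$ and the $e^{z_l}$. They are trivial, because exponentials with distinct frequencies are linearly independent over the polynomials.

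Consequently, a non-zero polynomial in the values of these functions at $x_1,\dots,x_n$ is a non-zero analytic function of the inputs, and it vanishes only on a null set.

{\bf First claim.} Condition (H1) holds since $\sigma'>0$. Let $b_l=e^{z_l}/(1+e^{z_l})$, or $b_l=\tanh z_l$ if $\sigma=\tanh$. The functions $\sigma^{(\nu)}(z_l)$ are polynomials in $b_l$ of distinct positive degrees, apart from the softplus function itself, which is an independent variable. Hence the functions $\sigma^{(|\beta|)}(z_l)x^\beta$ are linearly independent. Any $N\le n$ of them have independent evaluation vectors at almost all inputs. Since $n>N_2$, almost every $\xi$ lies outside the span of the features of order $2$.

{\bf Second claim.} For the softplus function,
\[
g_{li}=b_{li}x_i,\qquad H_{li}=b_{li}(1-b_{li})\,x_i\otimes x_i .
\]
We regard the $x_i$, the $c_{li}$ and the $b_{li}>0$ as free variables. By the first part of the proof, we may discard any proper algebraic subset, and hence any semi-algebraic null set.

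The possible rows $(c_l,b_lx)_l$ span $\R^p$, so generically any $p$ rows of $J$ are independent. We may also assume that any $D$ inputs are linearly independent. Each $\lambda_\Gamma$ is proportional to a vector of minors of $J$. Generically, every family of these vectors has its maximal possible rank, which is then locally constant. This proves (H3).

For $\tau>0$, homogeneity reduces (H4) to $\tau=1$. It then states that the projection of $\xi$ to $\Lambda$ is a regular value of the projection of $Q$ to $\Lambda$. By Sard's theorem, this holds for almost every $\xi$.

For $\tau=0$, the variables for which (H4) fails form a semi-algebraic set. Consider the scaling $(c_{li},b_{li})\mapsto t_i(c_{li},b_{li})$ with $t\in(0,\infty)^n$. It multiplies the $i$-th row of $J$ by $t_i$, and so it replaces $\Lambda$ by $\{(\lambda_i/t_i)_i:\lambda\in\Lambda\}$. The equations in (H4) become
\[
\Phi_\lambda(E,t):=\sum_{i,l}\lambda_i\,a_l^*\,b_{li}(1-t_ib_{li})\,\av{(E\cdot x_i)^2}_l=0\qquad\forall\ \lambda\in\Lambda .
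\]
Since $a_l^*>0$, the derivative $\partial_{t_i}\Phi_\lambda$ vanishes only if $\lambda_i=0$ or if $x_i$ is orthogonal to all $E_{lj}$. For $E\ne0$, the latter happens for fewer than $D$ indices, whereas a non-zero $\lambda\in\Lambda$ has more than $p$ non-zero entries. Hence $\Phi$ is a submersion from $\{E\neq0\}\times(0,\infty)^n$ to the dual of $\Lambda$. By the parametric form of Sard's theorem, $0$ is a regular value of $\Phi(\cdot,t)$ on $\{E\neq 0\}$ for almost every $t$. So the exceptional set meets almost every orbit of the scaling in a null set, and it is a null set by Fubini's theorem. There are only countably many choices of $m$ and of a family of circuits. \qed

\section{Proof of Proposition \ref{proposition pieces}: Arbitrary sample order}\label{appendix order}

We assume (H1)--(H4). A piece ends as soon as $p+1$ different indices have been used in it. The index set of a complete piece is thus a circuit.

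\subsection{Defects of circuits}

Set $\bar w_l=\av{a^2w}_l/\av{a^2}_l$. From now on, $\lambda_\Gamma$ stands for $\lambda_\Gamma(\bar{\mathbf w})$. The \emph{defect} of a circuit is the smooth function
\[
z_\Gamma(\theta)=\lambda_\Gamma\cdot r(\theta).
\]
If $\lambda^TJ(\bar{\mathbf w})=0$, then $\sum_i\lambda_i\phi_i$ and its gradient vanish at each $\bar w_l$. Hence
\begin{equation}\label{eq slow gradient}
\nabla h_\lambda=\big(0,\ a_{lj}H_{l\lambda}(w_{lj}-\bar w_l)\big)_{l,j}+O(|q|^2|\lambda|).
\end{equation}
We have $\nabla h_i=(c_{li},a_{lj}g_{li})_{l,j}+O(|q|)$ and, by the choice of $\bar w_l$, also $\av{a^2(w-\bar w_l)}_l=0$. So $\nabla h_\lambda\cdot\nabla h_i=O(|q|^2|\lambda|)$. Differentiating $z_\Gamma$, we obtain for such $\lambda$
\begin{equation}\label{eq defect}
Dz_\Gamma[\nabla h_i]=O(|r|),\qquad Dz_\Gamma[\nabla h_\lambda]=\nabla h_{\lambda_\Gamma}\cdot\nabla h_\lambda+O(|r|^{3/2}|\lambda|).
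\end{equation}
In particular, the defects move slowly: $|\Delta z_\Gamma|\lesssim|r||u|$ in every step.

For an index set $I$, let $r_I$ be the restriction of $r$ to $I$, and set
\[
X_I=\big(r_I\cdot(K_{II})^+r_I\big)^{1/2},\qquad Z_I=\max_{\Gamma\subseteq I}|z_\Gamma|,
\]
with $Z_I=0$ if $|I|\le p$. The kernel of $K_{II}$ is spanned by the $\lambda_\Gamma(\mathbf w^*)$ with $\Gamma\subseteq I$, so the component of $r_I$ in it is $O(Z_I+\delta|r_I|)$. It follows that
\begin{equation}\label{eq subsystems}
|r_I|\asymp X_I+Z_I,\qquad |r_I|\lesssim|r_\Gamma|+Z_I\quad\text{for every circuit }\Gamma\subseteq I .
\end{equation}
For the second estimate, use the circuits made of $p$ indices from $\Gamma$ and one further index. By \eqref{eq kaczmarz}, a step with index in $I$ satisfies
\begin{equation}\label{eq fast energy}
\Delta(X_I^2)\le-cu^2+C|u|\big(Z_I+\delta|r_I|\big).
\end{equation}

\begin{lemma}\label{lemma pieces}
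Consider an initial part of a piece, with index set $I_0$ and length $\ell$. Then $\ell^2\lesssim\sum u_t^2$, we have $|r_{I_0}|\lesssim\ell$ throughout, and $\ell\lesssim|r_{I_0}|$ at the start. If the piece is complete and $I\supseteq I_0$, then over the piece, $X_I$ changes to
\begin{equation}\label{eq contraction}
X_I'\le(1-c)X_I+CZ_I .
\end{equation}
\end{lemma}

\begin{proof}
In any run, the residuals of the indices which it uses are $O(\ell)$ throughout. Indeed, each of them has modulus $|u_t|/\eta$ at some time and varies by $O(\ell)$.

We show by induction on $j\le p$ that $\ell\lesssim\max|u_t|$ for every run with $j$ different indices. The case $j=0$ is trivial. Let $I$ be the index set of the run. Divide the run into cycles, each ending as soon as all of $I$ has been used, and a remainder. By the induction hypothesis, the claim holds for each cycle and for the remainder. For a cycle of length $\ell'$, we have $X_I\lesssim\ell'$, and \eqref{eq fast energy} with $Z_I=0$ shows that $X_I^2$ decreases by at least $c\ell'^2$. Hence $X_I$ decreases by $\gtrsim\ell'$. The cycles therefore have total length at most a multiple of the initial value of $X_I$, which is at most a multiple of the length of the first cycle. This completes the induction.

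A piece uses at most $p$ indices before its last step, so $\ell\lesssim\max|u_t|$ and $\ell^2\lesssim\sum u_t^2$. Now let $I=I_0$, or let the piece be complete and $I\supseteq I_0$. Along the piece, $Z_I$ varies by $O(\delta\ell)$, and $|r_I|\lesssim\ell+Z_I$ by \eqref{eq subsystems}. Summing \eqref{eq fast energy} gives
\[
X_I'^2\le X_I^2-c\ell^2+CZ_I^2 .
\]
For $I=I_0$, this shows that $\ell\lesssim|r_{I_0}|$. As $X_I\lesssim\ell+Z_I$, it also implies \eqref{eq contraction}.
\end{proof}

For $I=\{1,\dots,n\}$, we have $Z_I\lesssim s^2+\delta|r|\lesssim s^2+\delta X$ by \eqref{eq residual} and \eqref{eq scales}. Thus Lemma \ref{lemma pieces} proves the first part of Proposition \ref{proposition pieces}.

\subsection{The length of small steps}

Fix $C_1$. The next lemma is the only place where (H4) is used.

\begin{lemma}\label{lemma regular}
There is $\gamma>0$ such that the following holds for small $\delta$. If $\theta\in B_\delta$ and $|r|\le C_1s^2$, then $|\nabla h_\lambda|^2\ge\gamma s^2|\lambda|^2$ for all $\lambda$ in the span of $\{\lambda_\Gamma:|z_\Gamma|\le\gamma s^2\}$.
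\end{lemma}

\begin{proof}
Otherwise, there is a sequence of counterexamples with $\gamma,\delta\to0$ and $|\lambda|=1$. We may assume that the family of circuits is fixed, that $\lambda$ converges, and that $q/s\to E$ and $\eps/s^2\to\tau$. Let $\Lambda$ be the span of the corresponding $\lambda_\Gamma(\mathbf w^*)$. By (H3), it contains the limit of $\lambda$.

Since $|v|\lesssim s^2$, we have $\av E_l=0$ and $\tau+\frac12\sum_l\av{|E|^2}_l=1$. By \eqref{eq residual}, $z_\Gamma/s^2\to\lambda_\Gamma(\mathbf w^*)\cdot(Q(E)-\tau\xi)$, so $Q(E)-\tau\xi\perp\Lambda$. By \eqref{eq slow gradient}, $H_{l\lambda}E_{lj}=0$ for all $l,j$ in the limit. This contradicts (H4).
\end{proof}

For a run of complete pieces, let $\ell^{>\kappa}$ be the total length of those pieces which are longer than $\kappa$. We call the others \emph{$\kappa$-small}.

\begin{lemma}\label{lemma length}
There are $\omega\in(0,1]$ and $C_*$ with the following property for small $\delta$. Consider a run of complete pieces of length $\ell\le\omega$ along which $|r|\le C_1s^2$, and freeze $s$ at its initial value. Then
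\begin{equation}\label{eq length}
\ell\le C_*\Big(\frac\kappa{s^2}+\ell^{>\kappa}\Big)\qquad\forall\ 0\le\kappa\le\omega s^2 .
\end{equation}
\end{lemma}

\begin{proof}
The constant $\omega$ is chosen last, and we take $\delta\le\omega$. In particular $s\lesssim\omega$. By \eqref{eq scales} and \eqref{eq defect}, along the run
\begin{equation}\label{eq slow lipschitz}
|r|\lesssim s^2,\qquad |\Delta z_\Gamma|\lesssim s^2|u| .
\end{equation}
In each step, $q-av_1/S$ changes by $O(s|u|)$. So $q$ varies by $O(s\ell+s^2)$ along the run. By \eqref{eq slow gradient}, the numbers
\[
G_{\Gamma\Gamma'}=s^{-2}\,\nabla h_{\lambda_\Gamma}\cdot\nabla h_{\lambda_{\Gamma'}}
\]
are therefore bounded and vary by $O(\omega)$. We freeze them at their initial values as well.

A \emph{flat} $\F$ is the set of all circuits whose vectors $\lambda_\Gamma$ lie in the span of a given family of such vectors, and its dimension is that of the span. By (H3), these notions do not depend on $\theta$. A sub-run is \emph{$(\F,\kappa)$-adapted} if, for any two consecutive $\kappa$-small pieces in it, all circuits in the union of their index sets belong to $\F$.

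At the junction of two $\kappa$-small pieces, these circuits have defects $O(\kappa)$ by Lemma \ref{lemma pieces}. At the start of the run, their defects are therefore $O(\omega s^2)$. For small $\omega$, the whole run is thus adapted to the flat $\F_0$ generated by the circuits in Lemma \ref{lemma regular}. We prove by induction on $j$ that every $(\F,\kappa)$-adapted sub-run, with $\F\subseteq\F_0$ of dimension at most $j$ and $0\le\kappa\le\omega s^2$, satisfies \eqref{eq length} with a constant $C^{(j)}\ge1$.

If $j=0$, no two $\kappa$-small pieces are consecutive, so $\ell\le\kappa+2\ell^{>\kappa}$. Now let $\F$ have dimension $j\ge1$. Choose $j$ circuits of $\F$ whose vectors are a basis of its span. Let $z\in\R^j$ be the vector of their defects, let $G$ be the corresponding frozen matrix, and set
\[
Z=(z\cdot G^{-1}z)^{1/2}.
\]
By Lemma \ref{lemma regular}, we have $Z\asymp\max_{\Gamma\in\F}|z_\Gamma|$ and $|\Delta Z|\lesssim s^2|u|$. The idea is that $Z/s^2$ decreases in proportion to the length travelled, apart from contributions which can be charged to long pieces.

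{\bf Step 1: Exceptional pieces.} Consider two or more consecutive $\kappa$-small pieces, and let $I$ be the union of their index sets. All circuits in $I$ belong to $\F$. Indeed, a vector orthogonal to the span of $\F$ agrees with an element of $\ran J(\bar{\mathbf w})$ on the indices of any two consecutive pieces. These elements coincide, because successive pairs share at least $p$ indices. Hence $Z_I\lesssim Z$.

By \eqref{eq subsystems} and Lemma \ref{lemma pieces}, at the start of any of these pieces, of length $\ell'$, we have $X_I\lesssim\ell'+Z$ and $\ell'\lesssim X_I+Z$. Set $W=(X_I-C'Z)_+$ with a large constant $C'$. Then $W\lesssim\kappa$ at the start of the first piece, and \eqref{eq contraction} gives
\[
W'\le(1-c)W+Cs^2\ell' .
\]
There is a constant $A\geq 2$ such that $\ell'>AZ$ implies $\ell'\lesssim W$. Summing the recursion, we find that among these consecutive pieces, those with $\ell'>AZ$ have total length $\lesssim\kappa+s^2\sum\ell'$.

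Call a piece \emph{exceptional} if its length exceeds $\min\{\kappa,AZ\}$, with $Z$ taken at its start, and let $\lex$ be the total length of exceptional pieces. Every maximal string of $\kappa$-small pieces, except possibly one, follows a piece longer than $\kappa$. Therefore
\begin{equation}\label{eq exceptional}
\lex\lesssim\kappa+\ell^{>\kappa}+s^2\ell .
\end{equation}

{\bf Step 2: Phases.} Let $\beta\in(0,1)$ be a small constant and $\beta'=\beta/(2C^{(j-1)})$. Divide the sub-run into \emph{phases}. A phase which starts with $Z=Z_0$ ends with the first piece at which its length is at least $\beta Z_0/s^2$. The last phase may be incomplete. Set $\kappa'=\min\{\kappa,\beta'Z_0\}$. Until Step 4, lengths refer to a single phase.

Take the circuits in the union of any two consecutive $\kappa'$-small pieces of the phase. They belong to $\F$, and by \eqref{eq slow lipschitz} their defects at the start of the phase are $O(\beta Z_0)$. If $Z_0>0$ and $\beta$ is small, all these circuits together cannot generate $\F$. If $Z_0=0$, the phase has only one piece. In both cases, the induction hypothesis applies and gives
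\[
\ell\le C^{(j-1)}\big(\kappa'/s^2+\ell^{>\kappa'}\big).
\]
For a complete phase, the first term can be absorbed:
\begin{equation}\label{eq phase}
\ell\le2C^{(j-1)}\ell^{>\kappa'} .
\end{equation}
An incomplete phase satisfies $\ell\lesssim\kappa/s^2+\ell^{>\kappa}$. This follows from the induction hypothesis if $\kappa'=\kappa$, and from $\ell<\beta Z_0/s^2$ otherwise.

{\bf Step 3: Decay of the defect.} We claim that over a complete phase,
\begin{equation}\label{eq phase decay}
s^{-2}\Delta Z\le-c\ell+C\lex .
\end{equation}
Let $c_1\le1/(4C^{(j-1)})$ be a small constant. If $\lex\ge c_1\ell$, the claim follows from $|\Delta Z|\lesssim s^2\ell$. So assume that $\lex<c_1\ell$. Then $Z_0>0$, and $\kappa'=\beta'Z_0<\kappa$ by \eqref{eq phase}. The last piece of the phase has length at most $\max\{c_1\ell,2AZ_0\}$. Hence $\ell\le2\beta Z_0/s^2$, and $Z_0/2\le Z\le2Z_0$ throughout. Every exceptional piece in the phase is longer than $\beta'Z_0$.

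Let $b\ge2A$ be a large constant. Divide each maximal string of non-exceptional pieces into \emph{blocks} of length at most $2bZ_0$, all but the last of which have length at least $bZ_0$. We show that over each block,
\begin{equation}\label{eq block}
s^{-2}\Delta(Z^2)\le-c\sum_tu_t^2+CZ_0^2,
\end{equation}
with constants independent of $b$, provided that $\omega\le\beta'/b^2$.

A block consisting of one piece has length $O(Z_0)$, and \eqref{eq block} is trivial. For any other block, with index set $I$, Step 1 and \eqref{eq subsystems} give $|r_I|\lesssim Z_0$ throughout. Let $U=\sum_tu_te_{i_t}$, and evaluate $r$, $z$ and $\lambda_\Gamma$ at the start of the block. By \eqref{eq kaczmarz}, $K_{II}U=O(Z_0)$. Hence
\[
U=\lambda+O(Z_0),
\]
where $\lambda$ is supported in $I$ and lies in the span of $\F$. Let $\mu\in\R^j$ be the coordinates of $\lambda$ in the chosen basis. Again by \eqref{eq kaczmarz},
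\[
-\frac1\eta\sum_tu_t^2=\sum_tu_t\,r_{i_t}(\theta_t)=U\cdot r+\frac12U\cdot KU-\frac12\sum_tK_{i_ti_t}u_t^2+O(\delta b^2Z_0^2).
\]
Since $K\ge0$ and $\eta K_{ii}<2$, we conclude that
\[
\mu\cdot z=\lambda\cdot r=U\cdot r+O(Z_0^2)\le-c\sum_tu_t^2+CZ_0^2 .
\]
Over the block, $\theta$ changes by $\nabla h_U+O(b^2Z_0^2)$. Here $b^2Z_0\le b^2\omega s^2/\beta'\le s^2$. Taylor's formula and \eqref{eq defect} therefore give
\[
\Delta z=s^2\big(G\mu+O(Z_0)\big),\qquad\text{so}\qquad \Delta(Z^2)=2s^2\mu\cdot z+O(s^2Z_0^2).
\]
This proves \eqref{eq block}.

The number of blocks is $\lesssim1+\ell/(bZ_0)+\lex/Z_0$. By Lemma \ref{lemma pieces} and \eqref{eq phase}, the sum of $u_t^2$ over all blocks is $\gtrsim\kappa'(\ell^{>\kappa'}-\lex)\gtrsim Z_0\ell$. The exceptional pieces change $Z^2$ by $O(s^2Z_0\lex)$. Since $Z_0\le s^2\ell/\beta$, we obtain over the phase
\[
s^{-2}\Delta(Z^2)\le Z_0\ell\,\big(-c+C(b^{-1}+c_1+s^2)\big),
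\]
with $c$ and $C$ independent of $b$ and $c_1$. Choosing $b$ large, $c_1$ small and then $\omega$ small proves \eqref{eq phase decay}.

{\bf Step 4: Summation.} The complete phases before the first one with $\beta'Z_0<\kappa$ have total length $\lesssim\ell^{>\kappa}$ by \eqref{eq phase}. Summing \eqref{eq phase decay} over the remaining complete phases and using $Z\ge0$, we find that their total length is $\lesssim\kappa/s^2+\lex$. The incomplete phase was estimated in Step 2. By \eqref{eq exceptional}, the sub-run satisfies\[
\ell\lesssim\kappa/s^2+\ell^{>\kappa}+s^2\ell .
\]
The last term can be absorbed for small $\omega$. This completes the induction. It has at most $n$ stages, so a single $\omega$ serves for all of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition pieces}(2)]
Take $\ell_0=\omega/2$ and $\kappa=\min\{\omega,\ell_0/(2C_*)\}\,s^2$. For a run of length in $[\ell_0,2\ell_0]$, Lemma \ref{lemma length} gives $\ell^{>\kappa}\ge\ell_0/(2C_*)$. By Lemma \ref{lemma pieces},
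\[
\sum_tu_t^2\gtrsim\kappa\,\ell^{>\kappa}\gtrsim s^2 . \qedhere
\]
\end{proof}

\end{document}
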